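# On the Smallest Neighborhood Attainable with Inexact Prox in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Richtárik (2024) showed that FedExProx converges to a neighborhood of the solution when each proximal operator is evaluated with squared error at most $\varepsilon_1$. Their setting has convex $L$-smooth clients with a common minimizer and a $\mu$-strongly convex average. For large proximal step sizes, their neighborhood has squared radius of order $\varepsilon_1\kappa^2$, where $\kappa=L/\mu$. We determine, up to universal constants, how far it can be reduced when a client may evaluate its operator $J$ times per round at the same accuracy. Let $\gamma\ge 1/\sqrt{\mu L}$. If all evaluations use the step size $\gamma$, the answer is $\varepsilon_1(\kappa+\kappa^2/J^4)$. If step sizes may vary in $(0,\gamma]$, it is $\varepsilon_1\kappa^{1+1/(2^J-1)}$, so the exponents are $2,\frac43,\frac87,\dots$ Both values are attained at a linear rate with stateless clients. The matching lower bounds hold for all randomized methods in high dimension, when clients are sampled from a population that is large relative to the length of the run. They also hold under full participation for stateless methods built from linear combinations and averaging. No method with any number of evaluations improves on the order $\varepsilon_1\kappa$. Smaller $\gamma$ adds the term $\varepsilon_1/(\gamma\mu)^2$ to each bound.

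## 1 Introduction

In federated learning, a server trains a model on data that remain with its clients. In the cross-device setting the population is so large that a client typically takes part only once, and so carries no state between rounds (Kairouz et al., 2021). FedProx (Li et al., 2020) fits this setting: each sampled client evaluates a proximal operator at the current model, and the server averages the results. FedExProx (Li et al., 2024) adds an extrapolation step on the server.

Proximal operators are seldom available exactly. Li and Richtárik (2024, Theorem 1) analyzed FedExProx with proximal step size $\gamma$ when every evaluation has squared error at most $\varepsilon_1$. They proved linear convergence to a neighborhood of squared radius

$$12\,\varepsilon_1\Big(\kappa+\frac1{\gamma\mu}\Big)^2. \tag{1}$$

Increasing $\gamma$ removes the second term in the bracket, but the factor $\kappa^2$ remains. They eliminate the neighborhood by requiring a relative error instead, which asks for arbitrarily precise answers near the solution. This is not possible when the precision is fixed, for example by rounding or by a black-box local solver.

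We keep the accuracy fixed and ask how much of (1) is unavoidable. The answer depends on how many times a client can be queried, and on whether these queries can use different step sizes.

### 1.1 Contributions

All results assume convex smooth clients, interpolation, global strong convexity and $\kappa\ge4$. We refer to one inexact evaluation as a *call*, and we write

$$N_J^{\rm var}=\varepsilon_1\Big(\kappa^{1+\frac1{2^J-1}}+\frac1{(\gamma\mu)^2}\Big),\quad N_J^{\rm fix}=\varepsilon_1\Big(\kappa+\frac{\kappa^2}{J^4}+\frac1{(\gamma\mu)^2}\Big),\quad N_\infty=\varepsilon_1\Big(\kappa+\frac1{(\gamma\mu)^2}\Big).$$

- We give a variant of FedExProx in which each client extrapolates the center of its proximal problem. With $J$ calls per round and step sizes in $(0,\gamma]$, it converges linearly to a neighborhood of size $14N_J^{\rm var}$ (Theorem 1). Clients are stateless and may be sampled.
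- With the single step size $\gamma$, another choice of centers gives $\mathcal O(N_J^{\rm fix})$ (Theorem 2).
- No method improves on the order $N_\infty$ (Theorem 3).
- The orders $N_J^{\rm var}$ and $N_J^{\rm fix}$ are optimal, with constants independent of $J$. We prove this in high dimension for arbitrary randomized methods that sample $\tau$ clients in each of $K$ rounds from $n\ge(K\tau)^2$ clients (Theorem 4).
- The same lower bounds hold with four clients, full participation and unlimited rounds for a class of averaging methods that contains FedExProx (Theorem 5). In particular, (1) is tight for FedExProx up to a constant.

**Table 1.** Squared radius of the neighborhood for $\gamma\ge1/\sqrt{\mu L}$, without constant factors.

| Method | Calls per client and round | Step sizes | Neighborhood | Matching lower bound |
|---|---|---|---|---|
| FedExProx (Li and Richtárik, 2024) | $1$ | $\gamma$ | $\varepsilon_1\kappa^2$ | Theorems 4, 5 (a) |
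| (NEW) Theorem 2 | $J$ | $\gamma$ | $\varepsilon_1(\kappa+\kappa^2/J^4)$ | Theorems 4, 5 (a) |
| (NEW) Theorem 1 | $2$ | $\le\gamma$ | $\varepsilon_1\kappa^{4/3}$ | Theorems 4, 5 (a) |
| (NEW) Theorem 1 | $J$ | $\le\gamma$ | $\varepsilon_1\kappa^{1+1/(2^J-1)}$ | Theorems 4, 5 (a) |
| (NEW) Theorem 1 | $\lceil\log_2(1+\log_2\kappa)\rceil$ | $\le\gamma$ | $\varepsilon_1\kappa$ | Theorem 3 (b) |

(a) For all methods when the population and dimension are large, and for averaging methods under full participation. (b) For all methods.

### 1.2 Related work

The closest work is that of Li and Richtárik (2024). Anyszka et al. (2024) sharpened the theory of FedExProx and treated absolute errors under the Polyak–Łojasiewicz condition. Both give upper bounds for one call per round. Dai et al. (2026) study a relative error criterion in composite federated optimization. Novoselov et al. (2026) prove minimax bounds under interpolation for stochastic gradient oracles, with fresh and with reused samples.

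FedSplit (Pathak and Wainwright, 2020) already attains a squared radius of order $\varepsilon_1\kappa$, and it does not need interpolation. That guarantee requires every client to be $\mu$-strongly convex, to keep a state, and to take part in every round. In our setting only the average is strongly convex. We are not aware of earlier bounds that describe how the optimal neighborhood depends on the number of calls.

Our local procedures run the proximal point method on a dual problem, an idea due to Rockafellar (1976). The second one is accelerated as in Güler (1992), and we use the error analysis of Schmidt et al. (2011). It is known that errors expressed through $\epsilon$-subgradients are comparatively benign (Salzo and Villa, 2012), and that gradients at shifted points have errors of this kind (Devolder et al., 2014). Our doubly exponential step sizes resemble the grids used for batched bandits (Perchet et al., 2016).

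The lower bounds build on hidden chains and random rotations (Nemirovski, 1994; Woodworth and Srebro, 2016). For a fixed step size, the conjugate of our hard function is a modification of Nemirovski's maximum of affine functions. We neutralize distant queries with a device whose purpose is similar to that of the wall function of Bubeck et al. (2019).

## 2 Mathematical background

The problem is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where client $i$ holds $f_i$.

**Definition 1 (Proximal operator and Moreau envelope).** For a proper closed convex $\phi$ and $\beta>0$, the minimizer of $y\mapsto\phi(y)+\frac1{2\beta}\|y-z\|^2$ is $\mathrm{prox}_{\beta\phi}(z)$, and the minimum value is $M^\beta_\phi(z)$.

**Assumption 1 (Individual convexity and smoothness).** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation regime).** Some $x_\star$ minimizes every $f_i$.

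**Assumption 3 (Global strong convexity).** The average $f$ is $\mu$-strongly convex.

These are the assumptions of Li and Richtárik (2024), with $L$ in place of their $L_{\max}$. We take $\kappa=L/\mu\ge4$ and write $\Delta_k=\|x_k-x_\star\|^2$.

**Definition 2 (Call).** A call to client $i$ with center $z$ and step size $\beta$ returns a point $\tilde p$ with
$$\|\tilde p-\mathrm{prox}_{\beta f_i}(z)\|^2\le\varepsilon_1 .$$
In the *fixed regime* only $\beta=\gamma$ is admissible. In the *variable regime* every $\beta\in(0,\gamma]$ is admissible. We write $N_J$ for $N_J^{\rm fix}$ or $N_J^{\rm var}$ accordingly.

The error may be chosen adversarially given the history. Calls are the only access to the functions. An *instance* consists of functions satisfying Assumptions 1–3 and a rule for answering calls.

> **Algorithm 1: FedExProx with client-side extrapolation**
>
> **Parameters:** starting point $x_0$, minibatch size $\tau$, server step size $h$, number of calls $m$, proximal step sizes $\gamma_1,\dots,\gamma_m$.
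>
> For $k=0,\dots,K-1$:
> 1. The server draws a uniformly random set $S_k$ of $\tau$ clients, independently of the past, and sends them $x_k$.
> 2. Each client $i\in S_k$ sets $\tilde u_0=0$. For $j=1,\dots,m$, it forms a center $z_j$, obtains $\tilde p_j$ from a call with step size $\gamma_j$, and sets $\tilde u_j=(z_j-\tilde p_j)/\gamma_j$. It returns $g_i=\tilde u_m$.
> 3. The server sets $x_{k+1}=x_k-\frac h\tau\sum_{i\in S_k}g_i$.

With $m=1$, $z_1=x_k$ and $\gamma_1=\gamma$, this is inexact FedExProx with extrapolation parameter $h/\gamma$. Sections 3 and 4 specify the centers for $m>1$.

## 3 Variable step sizes

A call with step size $\beta$ gives the gradient of $f_i$ at the proximal point, with error $\sqrt{\varepsilon_1}/\beta$. A large $\beta$ makes this error small. It also moves the proximal point toward the minimizers of $f_i$, where the gradient itself is small. We counter this movement by shifting the center along the previous gradient estimate:

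$$z_j=x_k+\gamma_j\tilde u_{j-1}. \tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $J\ge1$, $\gamma>0$ and $1\le\tau\le n$. Put*
$$\Lambda=\kappa^{1/(2^J-1)},\qquad \gamma_j=\min\Big\{\gamma,\ \frac{2^{j-1}\Lambda^{2^{j-1}-1}}{L}\Big\}.$$
*Let $m$ be the first index $j\le J$ with $\gamma_j=\gamma$, or $m=J$ if there is none. Then Algorithm 1 with centers (2) and $h=\frac1{2L}$ satisfies*
$$\mathbb E[\Delta_K]\le\Big(1-\frac1{4\kappa}\Big)^K\Delta_0+14\,N_J^{\rm var}.$$

The schedule balances two effects. Call $j$ adds at most $\varepsilon_1\gamma_j/(4\gamma_{j-1}^2)$ to the linearization error at $x_k$, so $L\gamma_j$ can be roughly squared at each call at a constant price. Only the last call contributes a bias to the gradient, and that bias is at most $\sqrt{\varepsilon_1}/\gamma_m$.

The smaller neighborhood does not require more rounds. Let $L_\gamma$ be the smoothness constant of $\frac1n\sum_iM^\gamma_{f_i}$. When $\tau=n$, the proof also allows $h=1/(2L_\gamma(1+\gamma L))$. The contraction factor is then $1-\mu/(4L_\gamma(1+\gamma L))$, which gives the round complexity of Li and Richtárik (2024) up to a constant.

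## 4 A fixed step size

Now let all $\gamma_j=\gamma$, and put $\bar m=\min\{J,\lfloor\sqrt{32\gamma L}\rfloor\}$.

If $\bar m\le5$, take $m=1$, $z_1=x_k$ and $\lambda=\gamma$.

Otherwise take $m=\bar m$, $\lambda=32\gamma/m^2$, and

$$z_j=x_k+(\gamma-\lambda)q_{j-1},\qquad q_j=\begin{cases}\tilde u_j+\frac{j-1}{j+2}(\tilde u_j-\tilde u_{j-1}),&1\le j\le m-2,\\ \tilde u_j,&j\in\{0,m-1\}.\end{cases} \tag{3}$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $J\ge1$, $\gamma>0$ and $1\le\tau\le n$. With the choices above and $h=\frac{1+\lambda L}{2L}$, Algorithm 1 satisfies*
$$\mathbb E[\Delta_K]\le\Big(1-\frac1{4\kappa}\Big)^K\Delta_0+C\,N_J^{\rm fix}$$
*for a universal constant $C$.*

The $m$ calls imitate one call with the smaller step size $\lambda$, while the bias stays at $\sqrt{\varepsilon_1}/\gamma$.

## 5 Lower bounds

In this section $x_0=0$, and $\bar\Delta>0$ is a bound on $\Delta_0$. Methods may know all parameters. Each theorem holds in both regimes, and $c>0$ is a universal constant.

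**Theorem 3 (Any number of calls).** *Let $n$ be even and $d\ge2$. For every randomized method there is an instance with $\Delta_0\le\bar\Delta$ on which its output $\hat x$ satisfies*
$$\mathbb E\|\hat x-x_\star\|^2\ge\tfrac12\min\{\bar\Delta,N_\infty\}.$$

Theorem 1 attains this order with $J=\lceil\log_2(1+\log_2\kappa)\rceil$, and Theorem 2 attains it with $J=\lceil\kappa^{1/4}\rceil$. Our main lower bound covers every $J$.

**Definition 3 ($J$-call method).** Let $S_0,\dots,S_{K-1}$ be independent uniformly random sets of $\tau$ clients. In round $k$, a $J$-call method makes at most $J$ calls to each client in $S_k$ and none to the others. Each call, and the output $\hat x$, is an arbitrary measurable function of the sets, a random seed, and all earlier answers of all clients.

There is no restriction on memory or on the norms of the centers, and no span assumption.

**Theorem 4 ($J$ calls, client sampling).** *Let $J,K,\tau\ge1$ and let $n\ge(K\tau)^2$ be even. There is a dimension $d$ such that, for every $J$-call method, some instance with $\Delta_0\le\bar\Delta$ satisfies*
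$$\mathbb E\|\hat x-x_\star\|^2\ge c\min\{\bar\Delta,N_J\}.$$

In this setting, with $\gamma\ge1/\sqrt{\mu L}$ and $\bar\Delta\ge\varepsilon_1\kappa^2$, reaching $\mathcal O(\varepsilon_1\kappa)$ therefore needs $\log_2\log_2\kappa-\mathcal O(1)$ calls per client with variable step sizes. With a fixed step size it needs $\Omega(\kappa^{1/4})$ calls.

In the hard instance each client holds a simplex with $J+1$ orthogonal vertices. The first $J$ vertices are private and the last is $x_\star$. The error is a deterministic rounding, under which a call reveals at most one new vertex. In the variable regime this holds when the length of each vertex, in units of $\sqrt{\varepsilon_1}$, is about the square of the previous one. This mirrors the schedule in Theorem 1.

Some restriction on revisiting clients is necessary. Under full participation, a general method can spread the calls of Theorem 1 or 2 over several rounds, and so reach $\mathcal O(N_\infty)$ with one call per round. The following methods cannot do this.

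**Definition 4 (Averaging method).** In every round the server broadcasts one vector and receives the average of the clients' messages. Each client makes at most $J$ calls. Its centers and its message are linear combinations of the broadcast vector and its own earlier answers in that round. The coefficients and step sizes are the same for all clients. All broadcast vectors and iterates lie in the span of the averages received so far.

This class contains FedProx, FedExProx with any extrapolation rule or server momentum, and both versions of Algorithm 1.

**Theorem 5 ($J$ calls, full participation).** *Let $n=\tau=4$ and $d=2J+1$. There is an instance with $c\min\{\bar\Delta,N_J\}\le\Delta_0\le\bar\Delta$ on which every averaging method has $x_k=x_0$ for all $k$.*

## 6 Conclusions

### 6.1 Limitations

We treat $\varepsilon_1$ as given and count calls rather than local arithmetic. If the local solver can simply be run longer, lowering $\varepsilon_1$ has only a logarithmic cost (Li and Richtárik, 2024, Section 5) and may be the cheaper option. The dimension in Theorem 4 is very large. We do not claim that the number of rounds is optimal, we have not optimized constants, and we report no experiments.

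### 6.2 Future work

Can the optimal neighborhood for $J$ calls be reached in $\tilde{\mathcal O}(\sqrt\kappa)$ rounds with large minibatches? How does it change when $n$ is well below $(K\tau)^2$, so that some clients return? It would also be useful to know the corresponding bounds without interpolation.

## References

- W. Anyszka, K. Gruntkowska, A. Tyurin, P. Richtárik. Tighter performance theory of FedExProx. arXiv:2410.15368, 2024.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- S. Dai, J. Pan, M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.
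- O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2, 1992.
- P. Kairouz, H. B. McMahan, et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 14, 2021.
- H. Li, K. Acharya, P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766, 2024.
- H. Li, P. Richtárik. On the convergence of FedProx with extrapolation and inexact prox. arXiv:2410.01410, 2024.
- T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- R. Pathak, M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
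- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.
- R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1, 1976.
- S. Salzo, S. Villa. Inexact and accelerated proximal point algorithms. *Journal of Convex Analysis*, 19, 2012.
- M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Notations

Adding a constant to $f_i$ changes no call, so we assume $f_i(x_\star)=0$. The convex conjugate of $\phi$ is $\phi^*$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. We write $u\in\partial_\epsilon\phi(x)$ if
$$\phi(y)\ge\phi(x)+\langle u,y-x\rangle-\epsilon\quad\text{for all }y.$$
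Equivalently, $\phi(x)+\phi^*(u)-\langle u,x\rangle\le\epsilon$.

## B Facts and lemmas

**Fact 1 (Moreau envelope; Beck, 2017, Chapter 6).** Let $\phi$ be proper, closed and convex. Then $M^\lambda_\phi$ is convex and $\frac1\lambda$-smooth, with gradient $(z-\mathrm{prox}_{\lambda\phi}(z))/\lambda$. It has the same minimum and minimizers as $\phi$, and its conjugate is $\phi^*+\frac\lambda2\|\cdot\|^2$. Moreover,
$$\mathrm{prox}_{\beta M^\lambda_\phi}(z)=z+\frac{\beta}{\beta+\lambda}\big(\mathrm{prox}_{(\beta+\lambda)\phi}(z)-z\big).$$

**Fact 2 (Smooth functions; see Li et al., 2024).** Let $\phi$ be convex and $L$-smooth with minimum $0$. Then $\|\nabla\phi\|^2\le2L\phi$, the envelope $M_\phi^\lambda$ is $\frac L{1+\lambda L}$-smooth, and $\phi\le(1+\lambda L)M^\lambda_\phi$.

To check the last claim, let $p=\mathrm{prox}_{\lambda\phi}(x)$ and $u=\nabla\phi(p)$. Smoothness gives $\phi(x)\le M^\lambda_\phi(x)+\frac\lambda2(1+\lambda L)\|u\|^2$. Also $M_\phi^\lambda(x)=\phi(p)+\frac\lambda2\|u\|^2\ge\frac{1+\lambda L}{2L}\|u\|^2$.

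**Fact 3 (Acceleration with errors; Schmidt et al., 2011, Proposition 2).** Let $H$ be convex and $\sigma$-smooth with minimizer $u^\circ$. Let $q_0=\tilde u_0=0$, and suppose that for $j\ge1$
$$\big\|\tilde u_j-\big(q_{j-1}-\tfrac1\sigma\nabla H(q_{j-1})\big)\big\|\le\zeta,\qquad q_j=\tilde u_j+\tfrac{j-1}{j+2}(\tilde u_j-\tilde u_{j-1}).$$
Then $H(\tilde u_j)-H(u^\circ)\le\frac{2\sigma}{(j+1)^2}\big(\|u^\circ\|+j(j+1)\zeta\big)^2$.

Both upper bounds use the following lemma.

**Lemma 1 (Server step).** *Let $F_1,\dots,F_n$ be convex, and put $F_S=\frac1{|S|}\sum_{i\in S}F_i$. Suppose that for all $y$ and all $S$ of size $\tau$,*
$$F_{[n]}(y)\ge\tfrac{\hat\mu}2\|y-x_\star\|^2,\qquad F_S(y)\le\tfrac{\hat L}2\|y-x_\star\|^2,$$
*where $\hat\mu>0$. Suppose that every message $g_i$ in round $k$ is within distance $\zeta$ of some $u_i\in\partial_{F_i(x_k)/4+E}F_i(x_k)$, where $E\ge0$. Then Algorithm 1 with $h=1/(2\hat L)$ satisfies*
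$$\mathbb E[\Delta_K]\le\Big(1-\frac{\hat\mu}{4\hat L}\Big)^K\Delta_0+\frac{4E}{\hat\mu}+\frac{10\zeta^2}{\hat\mu^2}.$$

## C Proof of theorems and lemmas

### C.1 Proof of Lemma 1

Write $x=x_k$ and $S=S_k$. Let $u$ and $g$ be the averages of $u_i$ and $g_i$ over $S$. Then $\|g-u\|\le\zeta$, and for all $y$,
$$F_S(y)\ge\tfrac34F_S(x)-E+\langle u,y-x\rangle .$$
Take $y=x_\star+u/\hat L$ and use the upper bound on $F_S$. This gives
$$\langle u,x-x_\star\rangle\ge\tfrac34F_S(x)-E+\frac{\|u\|^2}{2\hat L}.$$
Since $\|g\|^2\le2\|u\|^2+2\zeta^2$, we obtain
$$\Delta_{k+1}=\Delta_k-\frac{\langle g,x-x_\star\rangle}{\hat L}+\frac{\|g\|^2}{4\hat L^2}\le\Delta_k-\frac1{\hat L}\Big(\tfrac34F_S(x)-E-\zeta\sqrt{\Delta_k}-\frac{\zeta^2}{2\hat L}\Big).$$
Given the past, the mean of $F_S(x)$ is $F_{[n]}(x)\ge\hat\mu\Delta_k/2$. We also have $\hat\mu\le\hat L$ and $\zeta\sqrt{\Delta_k}\le\hat\mu\Delta_k/8+2\zeta^2/\hat\mu$. Hence
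$$\mathbb E[\Delta_{k+1}]\le\Big(1-\frac{\hat\mu}{4\hat L}\Big)\mathbb E[\Delta_k]+\frac1{\hat L}\Big(E+\frac{5\zeta^2}{2\hat\mu}\Big).$$
Summing the geometric series proves the lemma. ∎

### C.2 Proof of Theorem 1

Fix a client $i$ and write $x=x_k$. Define
$$p_j=\mathrm{prox}_{\gamma_jf_i}(z_j),\qquad u_j=\frac{z_j-p_j}{\gamma_j}=\nabla f_i(p_j),\qquad B_j=f_i(x)-f_i(p_j)-\langle u_j,x-p_j\rangle .$$
Then $u_j\in\partial_{B_j}f_i(x)$ by convexity, and $\|\tilde u_j-u_j\|^2\le\varepsilon_1/\gamma_j^2$. By (2),
$$x-p_j=\gamma_j(u_j-\tilde u_{j-1}). \tag{4}$$

**The first call.** Here $x-p_1=\gamma_1u_1$, so smoothness gives $B_1\le\frac L2\gamma_1^2\|u_1\|^2$. Since $\gamma_1\le1/L$, we have $\gamma_1\|u_1\|^2\ge2B_1$. By Fact 2, $f_i(p_1)\ge\|u_1\|^2/(2L)\ge B_1$. Therefore
$$f_i(x)=f_i(p_1)+\gamma_1\|u_1\|^2+B_1\ge4B_1 .$$

**Later calls.** Let $2\le j\le m$, and put $a=u_j-u_{j-1}$ and $e=\tilde u_{j-1}-u_{j-1}$. Convexity gives $f_i(p_j)\ge f_i(p_{j-1})+\langle u_{j-1},p_j-p_{j-1}\rangle$. Together with (4), this yields
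$$B_j-B_{j-1}\le\langle u_{j-1}-u_j,x-p_j\rangle=\gamma_j\langle a,e-a\rangle\le\frac{\gamma_j}4\|e\|^2\le\frac{\varepsilon_1\gamma_j}{4\gamma_{j-1}^2}.$$
The cap $\gamma$ is inactive at index $j-1<m$. Thus $\gamma_j/\gamma_{j-1}^2\le2^{3-j}L\Lambda$, and summing over $j\ge2$ gives
$$B_m\le\tfrac14f_i(x)+\varepsilon_1L\Lambda .$$

**Applying Lemma 1.** Take $F_i=f_i$, $\hat\mu=\mu$, $\hat L=L$, $E=\varepsilon_1L\Lambda$ and $\zeta=\sqrt{\varepsilon_1}/\gamma_m$. The neighborhood is
$$4\varepsilon_1\kappa\Lambda+\frac{10\varepsilon_1}{(\gamma_m\mu)^2}.$$
If $\gamma_m\ne\gamma$, then $m=J$ and $(L\gamma_m)^2\ge\Lambda^{2^J-2}=\kappa/\Lambda$, so $(\gamma_m\mu)^{-2}\le\kappa\Lambda$. In either case the neighborhood is at most $14N_J^{\rm var}$.

When $\tau=n$, Fact 2 gives $f(y)\le(1+\gamma L)\frac{L_\gamma}2\|y-x_\star\|^2$. We may then take $\hat L=L_\gamma(1+\gamma L)$, as claimed after the theorem. ∎

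### C.3 Proof of Theorem 2

We apply Lemma 1 with
$$F_i=M^\lambda_{f_i},\qquad\hat\mu=\frac\mu{1+\lambda L},\qquad\hat L=\frac L{1+\lambda L},\qquad\zeta=\frac{\sqrt{\varepsilon_1}}\gamma .$$
The two growth conditions follow from Facts 1 and 2, and $\hat L/\hat\mu=\kappa$.

**The case $\bar m\le5$.** The message is within $\zeta$ of $\nabla F_i(x_k)$. So $E=0$ is admissible, and the neighborhood is $10\varepsilon_1(\kappa+1/(\gamma\mu))^2$. If $J\le5$, then $\kappa\le25\kappa/J^2$. Otherwise $32\gamma L<36$, and $\kappa<9/(8\gamma\mu)$. Both cases give $\mathcal O(N_J^{\rm fix})$.

**The case $\bar m\ge6$.** Now $1/L\le\lambda<\gamma$. Put $\sigma=\gamma-\lambda$, $x=x_k$, and
$$G(u)=F_i(x)+F_i^*(u)-\langle u,x\rangle .$$
Whenever $G(u)$ is finite, $u\in\partial_{G(u)}F_i(x)$. The minimum of $G$ is $0$, attained at $u^\circ=\nabla F_i(x)$. Since $F_i$ is $\frac1\lambda$-smooth with minimum $0$, we have $\|u^\circ\|^2\le2F_i(x)/\lambda$.

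Let $H=M_G^{1/\sigma}$ and $\mathcal T=\mathrm{prox}_{G/\sigma}$. By Fact 1, $H$ is convex and $\sigma$-smooth with minimum $H(u^\circ)=0$, and $\mathcal T(q)=q-\nabla H(q)/\sigma$. By the definition of $H$, we have $G(\mathcal T(q))\le H(q)$.

Since $F_i^*=f_i^*+\frac\lambda2\|\cdot\|^2$, the point $u=\mathcal T(q)$ is characterized by
$$z-\gamma u\in\partial f_i^*(u),\qquad z=x+\sigma q .$$
This says $u=\nabla f_i(z-\gamma u)$, that is, $u=(z-\mathrm{prox}_{\gamma f_i}(z))/\gamma$. The centers (3) therefore give $\|\tilde u_j-\mathcal T(q_{j-1})\|\le\zeta$ for every $j$.

Fact 3 applies to the first $m-1$ calls. The message $\tilde u_m$ is within $\zeta$ of $u=\mathcal T(\tilde u_{m-1})$, and
$$G(u)\le H(\tilde u_{m-1})\le\frac{4\gamma}{m^2}\|u^\circ\|^2+4\gamma m^2\zeta^2\le\frac{F_i(x)}4+\frac{128\,\varepsilon_1}\lambda .$$
Take $E=128\varepsilon_1/\lambda$. Since $\lambda L\ge1$, we have $\hat\mu\ge1/(2\lambda\kappa)$, so the neighborhood is at most
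$$1024\,\varepsilon_1\kappa+40\,\varepsilon_1\Big(\frac{32\kappa}{m^2}\Big)^2 .$$
Either $m=J$, or $m^2\ge8\gamma L$ and then $32\kappa/m^2\le4/(\gamma\mu)$. Both cases give $\mathcal O(N_J^{\rm fix})$. ∎

### C.4 Proof of Theorem 3

Let $e_1,\dots,e_d$ be the standard basis and $x_\star\in\{Re_1,-Re_1\}$. We use two families. In each, a call is answered by the exact proximal point of the same formula with $x_\star$ replaced by $0$.

**First family.** Let $f_i(x)=\frac\mu2\|x-x_\star\|^2$ for all $i$. The error of an answer has norm $\beta\mu R/(1+\beta\mu)\le\gamma\mu R$. Thus $R^2=\min\{\bar\Delta,\varepsilon_1/(\gamma\mu)^2\}$ is allowed.

**Second family.** Let $a_\pm=\kappa^{-1/2}e_1\pm(1-1/\kappa)^{1/2}e_2$. Give each of the two functions
$$\frac L2\langle a_\pm,x-x_\star\rangle^2+\frac L2\sum_{l\ge3}\langle e_l,x\rangle^2$$
to half of the clients. Their Hessians are $L$ times orthogonal projections, and the average Hessian is $\mathrm{diag}(\mu,L-\mu,L,\dots,L)$. So Assumptions 1–3 hold. The error of an answer has norm $\frac{\beta L}{1+\beta L}|\langle a_\pm,x_\star\rangle|\le R/\sqrt\kappa$. Thus $R^2=\min\{\bar\Delta,\varepsilon_1\kappa\}$ is allowed.

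In both families the law of $\hat x$ does not depend on the sign of $x_\star$. Since $\|\hat x-Re_1\|^2+\|\hat x+Re_1\|^2\ge2R^2$, one sign gives expected squared error at least $R^2$. Choose the family with the larger $R$. ∎

### C.5 The hard instance

In this subsection and the next, $j$ and $k$ index the vertices of a simplex.

**Parameters.** Let $0<\delta\le\sqrt{\varepsilon_1}$. Define mesh sizes $\delta_k=2^{-k}\delta$ for $k\le J$, and $\delta_{J+1}=\delta/2$. We need lengths $s_1,\dots,s_{J+1}>0$ and heights $c_1,\dots,c_J\ge0$, $c_{J+1}=0$. With $R=s_{J+1}$, they must satisfy

$$\sum_{k=1}^{J+1}\frac{R^2}{s_k^2}\le\frac\kappa2, \tag{5}$$

$$\Big(\beta+\frac1L\Big)(c_j-c_k)+2s_j^2\le s_k\delta_k\quad\text{for all }j<k\text{ and all admissible }\beta. \tag{6}$$

**Lemma 2 (Choice of parameters).** *Conditions (5) and (6) can be met, with $R$ proportional to $\delta$, so that:*

1. *in the fixed regime, $R^2=\delta^2\kappa^2/(256J^4)$;*
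2. *in the variable regime, if $\Lambda=\kappa^{1/(2^J-1)}\ge16$, then $R^2\ge\delta^2\kappa\Lambda/1024$.*

*Proof.* In the fixed regime, take $R=\delta\kappa/(16J^2)$. For $k\le J$, take
$$s_k^2=s^2=\frac{R\delta}{4J},\qquad c_k=\frac{2(k-1)s^2}{\gamma+1/L}.$$
The sum in (5) equals $1+\kappa/4\le\kappa/2$. For $k\le J$, the left side of (6) is $2(j-k+1)s^2\le0$. For $k=J+1$, it is $2js^2\le R\delta/2$.

In the variable regime, take all $c_k=0$ and
$$A=\big(2^{J-1}\sqrt\kappa\big)^{1/(2^J-1)}\ge\sqrt\Lambda\ge4,\qquad s_k=2^{-k-3}A^{2^{k-1}}\delta .$$
Then $s_{k+1}\ge2s_k$ and $R/s_1=\sqrt\kappa/2$. So the sum in (5) is at most $\frac43\cdot\frac\kappa4$. For $j<k$,
$$2s_j^2\le2s_{k-1}^2=2^{-k}\delta s_k\le s_k\delta_k .$$
Finally, $R=A\delta\sqrt\kappa/32$. ∎

Put
$$r=\frac{\min\{\delta,s_1,\dots,s_{J+1}\}}{2J},\qquad r_k=(J+1-k)r,\qquad\eta=\frac r{2\max_ks_k}.$$

**Functions.** Let $n\ge2$, $D\ge0$ and $d=1+n(J+D)$. Split an orthonormal basis of $\mathbb R^d$ into a shared vector $v$ and $n$ private blocks. Block $i$ consists of vectors $w_{i,1},\dots,w_{i,J}$ and of $D$ further vectors, which span a space $W_i$. Write $w_{i,J+1}=v$.

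Consider the points
$$y=\sum_{k=1}^{J+1}\theta_ks_kw_{i,k}+\omega,\qquad\theta_k\ge0,\quad\sum_k\theta_k=1,\quad\omega\in W_i,\quad\|\omega\|\le\sum_k\theta_kr_k. \tag{7}$$
They form a compact convex set, on which $\theta$ is a linear function of $y$. Let $\psi_i(y)=\sum_k\theta_kc_k$ on this set and $\psi_i=+\infty$ elsewhere. Define
$$f_i=M^{1/L}_{\psi_i},\qquad x_\star=Rv .$$
The thickening by $\omega$ serves only to handle centers of very large norm.

**Answers.** Given a call $(z,\beta)$ to client $i$, put $t=\beta+1/L$. Write $\mathrm{prox}_{t\psi_i}(z)$ in the form (7). The *label* of the call is the integer vector $\nu$ with $\nu_k=\lfloor\theta_ks_k/\delta_k\rfloor$. The answer is
$$\tilde p=z+\frac\beta t\Big(\sum_{k=1}^{J+1}\nu_k\delta_kw_{i,k}-z\Big). \tag{8}$$

**Lemma 3 (Validity).** *The functions satisfy Assumptions 1–3, and the answers satisfy Definition 2.*

*Proof.* By Fact 1, each $f_i$ is convex and $L$-smooth. It is minimized at $x_\star$ because $\psi_i\ge0=\psi_i(x_\star)$. By the last formula of Fact 1, the squared error of (8) is at most
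$$\sum_k\delta_k^2+r_1^2\le\Big(\frac13+\frac14+\frac14\Big)\delta^2\le\varepsilon_1 .$$

It remains to prove strong convexity. Let $\rho^{-2}$ be the sum in (5), and define the unit vector
$$a_i=\rho\sum_{k=1}^{J+1}\frac R{s_k}w_{i,k},$$
which satisfies $\langle a_i,v\rangle=\rho$. Let $U_i$ be the span of block $i$, and let $V_i=\{y\in U_i\oplus\mathbb Rv:\langle a_i,y\rangle=0\}$.

Every point (7) has $\langle a_i,y\rangle=\rho R$, so the domain of $\psi_i$ lies in $x_\star+V_i$. By Pythagoras' theorem,
$$f_i(x_\star+y)=f_i(x_\star+\Pi_{V_i}y)+\frac L2\|\Pi_{V_i^\perp}y\|^2 .$$
The first term is convex in $y$. It therefore suffices to show that $\frac1n\sum_i\|\Pi_{V_i^\perp}y\|^2\ge\|y\|^2/\kappa$.

Write $y=\xi v+\sum_iy_i$ with $y_i\in U_i$. Put $Y=\sum_i\|y_i\|^2$ and $Z=\frac1n\sum_i\langle a_i,y\rangle^2$. Then
$$\frac1n\sum_i\|\Pi_{V_i^\perp}y\|^2=\Big(1-\frac1n\Big)Y+Z\ge\frac Y2+Z .$$
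For each $i$, we have $\rho\xi=\langle a_i,y\rangle-\langle a_i,y_i\rangle$ and $\langle a_i,y_i\rangle^2\le(1-\rho^2)\|y_i\|^2$. Squaring and averaging over $i$ gives
$$\rho^2\xi^2\le2Z+\frac2n(1-\rho^2)Y\le2Z+(1-\rho^2)Y .$$
Hence $\frac Y2+Z\ge\frac{\rho^2}2\|y\|^2\ge\|y\|^2/\kappa$, by (5). ∎

**Lemma 4 (One vertex per call).** *Let $1\le j\le J$. Consider an admissible call to client $i$ whose center satisfies*
$$|\langle z,w_{i,k}\rangle|\le\eta\|\Pi_{W_i}z\|\qquad\text{for }k=j,\dots,J+1. \tag{9}$$
*Then its label has $\nu_k=0$ for all $k>j$.*

*Proof.* Put $z^{(k)}=\langle z,w_{i,k}\rangle$ and $b=\|\Pi_{W_i}z\|$. After minimizing over $\omega$, the weights $\theta$ of the proximal point minimize the differentiable function
$$\Phi(\theta)=t\sum_kc_k\theta_k+\frac12\sum_k\big(s_k\theta_k-z^{(k)}\big)^2+\frac12\Big(b-\sum_kr_k\theta_k\Big)_+^2$$
over the simplex. Let $b'=(b-\sum_kr_k\theta_k)_+$, so that $b'\ge b-r_1$. Then
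$$\partial_k\Phi=tc_k+s_k^2\theta_k-s_kz^{(k)}-r_kb' .$$

Fix $k>j$. If $\theta_k=0$, there is nothing to prove. Otherwise weight can be moved from $k$ to $j$, so optimality gives $\partial_k\Phi\le\partial_j\Phi$. We have $r_j-r_k\ge r$, and (9) gives $s_kz^{(k)}-s_jz^{(j)}\le rb$. Therefore
$$s_k^2\theta_k\le t(c_j-c_k)+s_j^2+r(b-b')\le t(c_j-c_k)+s_j^2+rr_1 .$$
Since $rr_1<s_j^2$, condition (6) gives $s_k\theta_k<\delta_k$. Thus $\nu_k=0$. ∎

### C.6 Proof of Theorem 4

**Reduction.** In the variable regime with $\Lambda<16$, we have $N_J\le16N_\infty$, and Theorem 3 suffices. In all other cases, use Lemma 2 with the largest $\delta\le\sqrt{\varepsilon_1}$ for which $R^2\le\bar\Delta$. Then
$$\max\big\{R^2,\ \min\{\bar\Delta,N_\infty\}\big\}\ge c'\min\{\bar\Delta,N_J\} \tag{10}$$
for a universal $c'>0$. Theorem 3 holds in every dimension $d\ge2$. So it is enough to prove a lower bound of $R^2/4$ for some $D$ that does not depend on the method.

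Draw the orthonormal basis uniformly at random. The sets $S_0,\dots,S_{K-1}$ are pairwise disjoint with probability at least $1-\binom K2\tau^2/n\ge\frac12$. Fix such sets and fix the seed. The method is now deterministic. It calls each client at most $J$ times and makes at most $Q=K\tau J$ calls in total.

**Scripted runs.** Labels can carry information about the hidden basis vectors, so we treat all possible label sequences at once. A *script* is a sequence of $Q$ elements of $\prod_k\{0,\dots,\lfloor s_k/\delta_k\rfloor\}$. The number $P$ of scripts is finite and does not depend on $D$.

For each script, define a *scripted run* of the method. Every call takes the next label in the script. If it is the $j$-th call to client $i$, it is answered by (8) with this label and with the sum restricted to $k\le j$. We say that this call *reveals* $w_{i,j}$. The vector $v$ and the bases of the spaces $W_i$ are never revealed.

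In a scripted run, each call and the output are functions of the vectors revealed earlier. In particular, so is the index of the next vector to be revealed. By induction, conditionally on the revealed vectors, the others form a uniformly random orthonormal basis of their orthogonal complement.

Consider the $j$-th call to client $i$, with center $z$, and let $k\ge j$. The coordinates of $z$ along $w_{i,k}$ and along the $D$ basis vectors of $W_i$ are conditionally exchangeable. With the convention $0/0=0$, it follows that
$$\mathbb E\,\frac{\langle z,w_{i,k}\rangle^2}{\langle z,w_{i,k}\rangle^2+\|\Pi_{W_i}z\|^2}\le\frac1{D+1}.$$
By Markov's inequality, (9) fails for this $k$ with probability at most $(1+\eta^{-2})/(D+1)$. In the same way, the output violates
$$|\langle\hat x,v\rangle|\le\tfrac12\|\hat x\| \tag{11}$$
with probability at most $4/(D+1)$.

Choose $D\ge3P\big(Q(J+1)(1+\eta^{-2})+4\big)$. By a union bound, with probability at least $\frac23$ every scripted run satisfies (9) at each call and (11) at the output.

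**The actual run.** Take a basis in this event. Let the script be the sequence of labels of the actual run, padded arbitrarily to length $Q$. We claim that the actual and scripted runs coincide.

Suppose they agree before some call. Then they make the same call, say the $j$-th to client $i$, and its center satisfies (9). By Lemma 4, its actual label vanishes beyond index $j$. Restricting the sum in (8) therefore changes nothing, and the two answers agree. This proves the claim by induction.

The actual output thus satisfies (11), and
$$\|\hat x-Rv\|^2\ge\|\hat x\|^2-R\|\hat x\|+R^2\ge\tfrac34R^2 .$$
Averaged over the sets, the seed and the basis, the squared error is at least $\frac12\cdot\frac23\cdot\frac34R^2=R^2/4$. Some fixed basis therefore gives expected squared error at least $R^2/4$. By Lemma 3, it defines a valid instance. ∎

### C.7 Proof of Theorem 5

It suffices to find an instance on which broadcasting $0$ produces the average message $0$. By induction, all broadcast vectors and iterates are then $0$.

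Both families in Appendix C.4 have this property, since they answer the center $0$ by $0$. One of them has $\Delta_0\ge\frac12\min\{\bar\Delta,N_\infty\}$. This settles the variable regime with $\Lambda<16$. In the other cases, by (10), it remains to give such an instance with $\Delta_0=R^2$.

Take the construction of Appendix C.5 with two clients and $D=0$, so that $d=2J+1$. Let $\mathcal R=2vv^\top-I$. For $i=1,2$, add a client $i+2$ with function $f_i\circ\mathcal R$. It answers a center $z$ by applying $\mathcal R$ to the answer of client $i$ at $\mathcal Rz$. The map $\mathcal R$ is orthogonal and fixes $x_\star$. By Lemma 3, the four clients therefore satisfy Assumptions 1–3 and Definition 2.

Suppose the server broadcasts $0$, and let $i\in\{1,2\}$. If the first $j-1$ answers of client $i$ lie in $\mathrm{span}(w_{i,1},\dots,w_{i,j-1})$, then so does its $j$-th center, and (9) holds. By Lemma 4 and (8), its $j$-th answer lies in $\mathrm{span}(w_{i,1},\dots,w_{i,j})$. By induction, all its centers and answers are orthogonal to $v$.

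On $v^\perp$ we have $\mathcal R=-I$. Clients $i$ and $i+2$ use the same coefficients and step sizes, so by induction their centers, answers and messages are negatives of each other. The average message is $0$. ∎
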